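# The Deterministic Resolvent Complexity of Composite Convex Problems for Every Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods minimize $f(x)+g(Ax)$ through resolvents of $\partial f$ and $\partial g$, and their standard rate is $O(\|A\|/k)$. We determine what is achievable for each fixed bounded operator $A$, when $f$ is closed, convex and has its domain in the unit ball, and $g$ is convex and 1-Lipschitz. Up to universal constants, the worst-case number of resolvent calls that a deterministic method needs for accuracy $\varepsilon$ is
$$\sum_{i\ge1}\log_+\frac{\sigma_i(A)}{i\,\varepsilon},$$
where $\sigma_i(A)$ are the singular values. The lower bound holds for methods that know $A$ and use resolvents in arbitrary variable metrics. The upper bound is attained with Euclidean resolvents, products by $A$ and $A^*$, and no spectral information. It extends to composite monotone inclusions, with a restricted gap as the error. In particular, the order $1/k$ can be improved on this class exactly when $A$ is compact, and the optimal rate is $k^{-1-\alpha}$ when $\sigma_i(A)\asymp i^{-\alpha}$. These are bounds on oracle calls: the algorithm also solves auxiliary convex programs whose size grows with the iteration number.

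*Keywords:* Splitting methods, monotone inclusions, oracle complexity, singular values, inscribed ellipsoids.

*2020 Mathematics Subject Classification:* 90C25, 90C60, 47H05, 65K15.

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, $S$ and $T$ maximal monotone operators on $X$ and $Y$, and $A:X\to Y$ a bounded linear operator. We study the inclusion
$$0\in S(x)+A^*T(Ax)\tag{1}$$
and its main instance, in which $S=\partial f$ and $T=\partial g$ for closed proper convex functions:
$$\text{Minimize}\quad f(x)+g(Ax).\tag{2}$$
The associated Lagrangian operator and Lagrangian function are
$$L(x,y)=[S(x)+A^*y]\times[T^{-1}(y)-Ax],\qquad l(x,y)=f(x)+\langle Ax,y\rangle-g^*(y).$$

Oré-Albornoz, Mahey and Ocaña-Anaya [12] placed ADMM, the Chambolle–Pock algorithm [4] and the proximal methods of Shefi and Teboulle [14] in one scheme. Its steps are generalized resolvents $(\partial f+W)^{-1}$ with matrix parameters $W$. Extending results of Davis and Yin [5], they proved an ergodic rate $O(1/k)$. They left open how to tune the parameters, and how to treat the large linear operators of statistical learning. Behind both questions is a more basic one: *given $A$, how fast can any splitting method be, and how much can matrix parameters help?*

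The rate $1/k$ is usually called optimal, on the strength of two lower bounds. Ouyang and Xu [13] choose the matrix adversarially. Woodworth and Srebro [18] treat proximal oracles for sums of functions, which corresponds to $A=I$ in high dimension. Neither result decides the question for a given blur operator or data matrix, whose singular values typically decay.

We use the following model. Let $\mathcal P$ be the class of pairs $(f,g)$ of closed proper convex functions such that $\operatorname{dom}f$ lies in the unit ball $B_X$ and $g$ is 1-Lipschitz. Other radii and Lipschitz constants reduce to these by scaling.

In one *call*, a method selects $h\in\{f,g\}$ and a strongly monotone Lipschitz map $W$. It receives the unique point $z$ satisfying
$$0\in\partial h(z)+W(z),\tag{3}$$
together with $h(z)$. Affine maps $W$ give proximal steps in all positive definite metrics, including those of [12]. A step of this form on $h^*$ is a call on $h$ with the map $z\mapsto-W^{-1}(-z)$.

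Let $N_A(\varepsilon)$ be the least $N$ for which some deterministic method, making at most $N$ calls, returns an $\varepsilon$-minimizer of (2) for every pair in $\mathcal P$. The method may know $A$ and perform any computation between calls.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, let $\log_+=\max\{0,\log\}$, and put
$$H_A(\varepsilon):=\sum_{i\ge1}\log_+\frac{\sigma_i}{i\,\varepsilon}.$$

**Theorem 1.1.** *For every bounded linear operator $A$ and every $\varepsilon>0$,*
$$\frac1{200}\,H_A(256\,\varepsilon)\ \le\ N_A(\varepsilon)\ \le\ 240\max\{1,H_A(\varepsilon)\}.$$
*Consequently the ratio $(1+N_A(\varepsilon))/(1+H_A(\varepsilon))$ lies between two positive universal constants. The upper bound is attained by one algorithm that uses only Euclidean resolvents. It accesses $A$ only through products by $A$ and $A^*$, at most one of each per call.*

Thus full knowledge of $A$ and the best adaptive choice of matrix parameters save at most a constant factor in the worst-case number of calls. The spectrum, on the other hand, changes the order of the rate.

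Spectral decay has been exploited in other oracle models. Liu et al. [8] use it to save gradient evaluations, notably for quadratic objectives. The closest upper bound that we know is due to Karmarkar, O'Carroll and Sidford [7, Theorem 1.5]. They solve composite games with $O((\|A\|_{S_p}/\varepsilon)^{p/(p+1)})$ matrix-vector products, where $\|\cdot\|_{S_p}$ is the Schatten norm. They assume that the composite term is known explicitly, and their subproblems couple it with a low-rank part of $A$. For (2), our bound implies the same count of products and also bounds the number of ordinary resolvents.

In dimension $d$, Soleymani, Farina and Jaillet [15] use resolvents to generate cutting planes and obtain bounds of order $d\log(d/\varepsilon)$. For first-order oracles, the preprint [19] determines the transition between the dimension-free and cutting-plane regimes by means of a regularized determinant; see also [6] on certificates. Our upper bound uses a comparison argument of that kind, which also goes back to the second-order perceptron [3]. The main difficulty is the lower bound. It must resist arbitrary metrics, and it must remain sharp when the number of calls far exceeds the dimension.

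In Section 2 we collect properties of $H_A$ and prove a dimension-free lemma on inscribed ellipsoids. In Section 3 we present the algorithm and prove the upper bound. Section 4 contains the lower bound. In Section 5 we derive explicit rates, including smooth and strongly monotone cases. Section 6 treats multi-block problems.

## 2. Singular values and inscribed ellipsoids

For a bounded operator we define
$$\sigma_i=\sup_{\dim E=i}\ \min\{\|Ax\|:x\in E,\ \|x\|=1\},$$
with $\sigma_i=0$ if $i>\dim X$. The operator is compact if and only if $\sigma_i\to0$. By the max-min principle, if $\sigma_j<\theta$ for some $j$, then the spectrum of $(A^*A)^{1/2}$ above $\theta$ consists of the finitely many eigenvalues $\sigma_i>\theta$, counted with multiplicity.

We write $H=H_A$ and $\nu(\varepsilon)=\#\{i:\sigma_i\ge i\varepsilon\}$.

**Lemma 2.1.** *For every $\varepsilon>0$:*

(a) $H(\varepsilon)\ge(\nu(\varepsilon)-1)\log2$.

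(b) $2+H(\varepsilon)\le3\,(2+H(2\varepsilon))$.

(c) $H(\varepsilon)\le\|A\|/\varepsilon$. *If $\operatorname{rank}A\le n$, then also $H(\varepsilon)\le n\log\big(1+3\|A\|/(n\varepsilon)\big)$.*

*Proof.* We may assume $\nu=\nu(\varepsilon)\ge1$. Then
$$H(\varepsilon)=\log\frac{\sigma_1\cdots\sigma_\nu}{\nu!\,\varepsilon^\nu}.$$
Part (a) follows from $\sigma_\nu\ge\nu\varepsilon$ and $\nu^\nu/\nu!\ge2^{\nu-1}$.

Since the $\sigma_i$ are nonincreasing, $\nu(2\varepsilon)\ge\lfloor\nu/2\rfloor$. By (a),
$$H(\varepsilon)\le H(2\varepsilon)+\nu\log2\le3H(2\varepsilon)+3\log2,$$
which gives (b).

For (c), put $x=\|A\|/\varepsilon$. We have $x^\nu/\nu!\le\exp x$ and $x^\nu/\nu!\le(1+3x/\nu)^\nu$. The last expression increases with $\nu$, and $\nu\le n$. □

Part (b) shows that the second assertion of Theorem 1.1 follows from the first.

Fix $r>0$ and a Hilbert space $Z$ with unit ball $B_Z$. Consider pairs $(w,P)$ in which $w\in Z$, the operator $P$ is self-adjoint and positive definite, and $P-I$ has finite rank. Each pair defines an ellipsoid and a cost:
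$$E(w,P)=w+r^{-1/2}P^{1/2}B_Z,\qquad \Phi(w,P)=r\|w\|^2+\operatorname{tr}(P-I)-\log\det P\ \ge0 .$$
With $\|a\|_P^2=\langle a,Pa\rangle$, the ellipsoid lies in the half-space $\{\langle a,\cdot\rangle\le b\}$ if and only if
$$r^{-1/2}\|a\|_P\le b-\langle a,w\rangle.\tag{4}$$

The next lemma adapts the volume argument of Tarasov, Khachiyan and Erlikh [16] to the cost $\Phi$.

**Lemma 2.2.** *Let $E(w,P)$ and $E(w',P')$ lie in an intersection $\Omega$ of finitely many closed half-spaces. Suppose that $E(w',P')\subset\{\langle v,\cdot-w\rangle\le0\}$ for some $v\ne0$. Then $\Omega$ contains an ellipsoid of cost at most*
$$\tfrac12\big(\Phi(w,P)+\Phi(w',P')\big)-\log\tfrac98 .$$

*Proof.* After scaling we may take $r=1$. We may also work in a finite-dimensional subspace containing $w,w',v$, the normals of $\Omega$, and the ranges of $P-I$ and $P'-I$.

Write $P=C^2$ and $P'=CD^2C$ with $C$ and $D$ positive definite. Put $\bar w=(w+w')/2$ and $\delta=(w-w')/2$. For a half-space $\{\langle a,\cdot\rangle\le b\}$ defining $\Omega$, condition (4) gives
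$$\rho:=b-\langle a,w\rangle\ge\|Ca\|,\qquad \rho':=b-\langle a,w'\rangle\ge\|DCa\|.$$
We construct $\bar P$ such that $\|a\|_{\bar P}\le(\rho+\rho')/2$ for all these half-spaces. Then $E(\bar w,\bar P)\subset\Omega$.

*Case 1: $D$ has an eigenvalue at most $1/2$.* Take $\bar P=\frac14C(I+D)^2C$. The required bound is the triangle inequality. The terms $\|\bar w\|^2$ and $\operatorname{tr}\bar P$ are at most the averages of the corresponding terms for the two given pairs. If $\mu_i$ are the eigenvalues of $D$, then
$$\frac{\det\bar P}{\sqrt{\det P\det P'}}=\prod_i\frac{(1+\mu_i)^2}{4\mu_i}\ge\frac98 .$$

*Case 2: $D\succeq I/2$.* Take $G=CDC$ and $\bar P=G+\delta\otimes\delta$. Then
$$\|a\|_{\bar P}^2\le\rho\rho'+\tfrac14(\rho-\rho')^2=\tfrac14(\rho+\rho')^2 .$$
Moreover,
$$\|\bar w\|^2+\|\delta\|^2=\tfrac12(\|w\|^2+\|w'\|^2),\qquad G\preceq\tfrac12(P+P'),\qquad \det G=\sqrt{\det P\det P'}.$$
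Finally, $2\langle v,\delta\rangle\ge\|v\|_{P'}$ by (4), and $P'\succeq G/2$. Therefore
$$\frac{\det\bar P}{\det G}=1+\langle\delta,G^{-1}\delta\rangle\ge1+\frac{\langle v,\delta\rangle^2}{\|v\|_G^2}\ge\frac98 .$$
In both cases $\Phi(\bar w,\bar P)$ satisfies the stated bound. □

## 3. The inscribed ellipsoid splitting algorithm

### 3.1. The splitting step and its certificate

On $Z=X\times Y$ write $L=M+K$, where
$$M(x,y)=S(x)\times T^{-1}(y),\qquad K(x,y)=(A^*y,-Ax).$$
Given $w^k\in Z$ and $\lambda>0$, compute
$$\tilde w^k=(I+\lambda M)^{-1}(w^k-\lambda Kw^k),\qquad d^k=w^k-\tilde w^k,\qquad v^k=\lambda^{-1}d^k-Kd^k.\tag{5}$$
By Moreau's identity this takes one resolvent of $S$ and one of $T$, which can be evaluated in parallel. It also takes two products by each of $A$ and $A^*$. We have $v^k\in L(\tilde w^k)$. Since $K$ is skew,
$$\langle v^k,w^k-u\rangle=\lambda^{-1}\|d^k\|^2+\langle v^k,\tilde w^k-u\rangle\qquad\text{for all }u\in Z.\tag{6}$$
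Step (5) comes from Tseng's method [17] in the form of [2]. Resolvents are also used to generate separating half-spaces, without a bound on $\|A\|$, in [1].

Following [10], we measure accuracy by a certificate. Put $\mathcal B=B_X\times B_Y$. For convex weights $\theta=(\theta_1,\dots,\theta_k)$ define
$$\operatorname{res}(\theta)=\max_{u\in\mathcal B}\sum_j\theta_j\langle v^j,\tilde w^j-u\rangle,\qquad \bar w=(\bar x,\bar y)=\sum_j\theta_j\tilde w^j .$$

**Proposition 3.1.** *Suppose that $\operatorname{res}(\theta)\le\varepsilon$. Then $\langle u^*,\bar w-u\rangle\le\varepsilon$ for all $u\in\mathcal B$ and $u^*\in L(u)$. If $S=\partial f$ and $T=\partial g$, then also*
$$l(\bar x,y)-l(x,\bar y)\le\varepsilon\qquad\text{for all }(x,y)\in\mathcal B\cap(\operatorname{dom}f\times\operatorname{dom}g^*).\tag{7}$$
*If moreover $(f,g)\in\mathcal P$, then $\bar x$ is an $\varepsilon$-minimizer of (2).*

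*Proof.* The first assertion follows from the monotonicity of $L$. For $u=(x,y)$, the subgradient inequalities give
$$\langle v^j,\tilde w^j-u\rangle\ge l(\tilde x^j,y)-l(x,\tilde y^j),$$
as in [12, Proposition 3.1]. Jensen's inequality then gives (7). For a pair in $\mathcal P$ we have $\operatorname{dom}f\times\operatorname{dom}g^*\subset\mathcal B$, so (7) bounds the full duality gap. □

### 3.2. The algorithm

**Inscribed Ellipsoid Splitting (IES)**

The input is $\varepsilon>0$. For $r=2,4,8,\dots$, discard all previous data, set $\lambda=1/(2r\varepsilon)$ and $\Omega_0=Z$, and perform the following steps for $k=1,\dots,30r$.

**Step 1.** Find $E(w^k,P^k)\subset\Omega_{k-1}$ whose cost is within $1/30$ of
$$V_{k-1}:=\inf\{\Phi(w,P):E(w,P)\subset\Omega_{k-1}\}.$$

**Step 2.** Compute (5) and set $\Omega_k=\Omega_{k-1}\cap\{\langle v^k,\cdot-w^k\rangle\le0\}$.

**Step 3.** Minimize $\operatorname{res}(\theta)$ over convex weights $\theta_1,\dots,\theta_k$. If the minimum is at most $\varepsilon$, return $\bar w$ and stop.

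Suppose that the test in Step 3 fails. By the minimax theorem there is $u\in\mathcal B$ with $\langle v^j,\tilde w^j-u\rangle>\varepsilon$ for all $j\le k$. In particular every $v^j$ is nonzero, and (6) gives
$$\langle v^j,w^j-u\rangle\ \ge\ \lambda^{-1}\|d^j\|^2+\varepsilon\ \ge\ 2\sqrt{\varepsilon/\lambda}\,\|d^j\|,\qquad j\le k.\tag{8}$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{v^1,\dots,v^k\}$. By (8), $\Omega_k$ contains $E(u,\eta\Pi+I-\Pi)$ for small $\eta>0$. Hence the next Step 1 is well defined.

### 3.3. Bounding the number of iterations

**Theorem 3.2.** *For all maximal monotone $S$ and $T$, Algorithm (IES) stops after at most $120\max\{1,H_A(\varepsilon)\}$ evaluations of (5).*

*Proof.* Consider a value $r\ge2$ with $r>H(\varepsilon)$, and suppose that all its $30r$ tests fail.

Apply Lemma 2.2 in $\Omega_{k-1}$ to $E(w^k,P^k)$ and an arbitrary ellipsoid contained in $\Omega_k$. Taking the infimum over the latter gives
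$$V_{k-1}\le\tfrac12\big(V_{k-1}+\tfrac1{30}+V_k\big)-\log\tfrac98 .$$
Since $2\log\frac98-\frac1{30}>\frac15$ and $V_0=0$, it follows that
$$V_{30r}\ge6r.\tag{9}$$

We now exhibit a cheaper ellipsoid in $\Omega_{30r}$. If $\nu(\varepsilon)\ge2r$, Lemma 2.1(a) would give $H(\varepsilon)\ge(2r-1)\log2\ge r$. Hence $\sigma_{2r}<2r\varepsilon=1/\lambda$, and
$$\sum_i\log_+(\lambda\sigma_i)=\sum_{i<2r}\log_+\frac{\sigma_i}{2r\varepsilon}\le H(\varepsilon).$$
Define $P=\chi(\lambda^2K^*K)$ by functional calculus, with $\chi(s)=1/\max\{1,s\}$. Since $K^*K=\operatorname{diag}(A^*A,AA^*)$, the operator $P-I$ has finite rank, $P\preceq I$, and
$$-\log\det P=4\sum_i\log_+(\lambda\sigma_i)\le4H(\varepsilon).$$
As $P$ commutes with $K$,
$$\|v^j\|_P^2=\lambda^{-2}\langle d^j,(I+\lambda^2K^*K)Pd^j\rangle\le2\lambda^{-2}\|d^j\|^2 .$$
Using $1/r=2\lambda\varepsilon$, we obtain $r^{-1/2}\|v^j\|_P\le2\sqrt{\varepsilon/\lambda}\,\|d^j\|$.

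Let $u$ be the point of (8) for $k=30r$. By (4), $E(u,P)\subset\Omega_{30r}$. Since $\|u\|^2\le2$,
$$V_{30r}\le\Phi(u,P)\le2r+4H(\varepsilon)<6r,$$
which contradicts (9).

The algorithm therefore stops with $r\le2\max\{1,H(\varepsilon)\}$, after fewer than $60r$ iterations in total. □

Together with Proposition 3.1, this proves the upper bound of Theorem 1.1.

**Remark 3.3 (other balls).** Substitute $x=x^0+R_xx'$ and $y=y^0+R_yy'$, and divide the two components of $L$ by $R_y$ and $R_x$ respectively. The new operator has the same form, with the same $A$. Thus $\mathcal B$ can be replaced by $B(x^0,R_x)\times B(y^0,R_y)$ in the certificate and in (7). The iteration bound becomes $120\max\{1,H_A(\varepsilon/(R_xR_y))\}$.

**Remark 3.4 (auxiliary work).** Replacing $(w,P)$ by $(\Pi w,\Pi P\Pi+I-\Pi)$ preserves inclusion in $\Omega_k$. By Fischer's determinant inequality it does not increase $\Phi$. In the variables $(w,P^{1/2})$, Step 1 is therefore a convex program with $O(k^2)$ variables and at most $k$ second-order cone constraints. Step 3 is a second-order cone program with $O(k)$ variables. The spaces $X$ and $Y$ enter these programs only through inner products of stored vectors.

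**Remark 3.5 (inexact steps).** The proof of Theorem 3.2 never uses the inclusion $v^k\in L(\tilde w^k)$. Suppose that $\lambda^{-1}d^k-Kw^k$ is only a $\delta$-subgradient of $f(x)+g^*(y)$ at $\tilde w^k$. Then the iteration bound is unchanged, and (7) holds with $\varepsilon+\delta$.

## 4. A lower bound for generalized resolvents

We construct a resisting oracle in the sense of [11]. The usual construction hides each new piece of the solution in a direction orthogonal to all earlier queries, and it ends when the dimension is exhausted. Here directions must be reused at successively smaller scales, with only a constant loss between scales.

We first show how to make an answer permanent. We then construct a solution compatible with all the answers.

### 4.1. Making an answer permanent

A *jet* of a convex function $F$ is a triple $(z,\xi,F(z))$ with $\xi\in\partial F(z)$. The answer to (3) determines the jet $(z,-W(z),h(z))$. Every closed convex function with this jet gives the same answer.

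For triples $\tau=(z,\xi,\alpha)$ and $\tau'$ put
$$\ell_\tau=\alpha+\langle\xi,\cdot-z\rangle,\qquad \beta(\tau,\tau')=\alpha-\ell_{\tau'}(z).$$
Thus $\beta(\tau,\tau')$ is the height of $\tau$ above the plane of $\tau'$.

**Definition 4.1.** A map $\Theta$ between classes of closed proper convex functions is *local* if the following holds. For every $F$ and every jet $\tau'$ of $\Theta(F)$, there is a jet $\tau$ of $F$ such that $\tau'$ is a jet of $\Theta(\tilde F)$ whenever $\tau$ is a jet of $\tilde F$.

Compositions of local maps are local. Conjugation is local, because $(z,\xi,\alpha)$ is a jet of $F$ exactly when $(\xi,z,\langle\xi,z\rangle-\alpha)$ is a jet of $F^*$.

Let $\mathcal C$ be the class of convex functions on $\mathbb R^n$ that are finite and have finite conjugates. The subdifferential rules for maxima, sums and compositions show that the following maps are local on $\mathcal C$:

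- $F\mapsto\max\{F,\ell\}$, with $\ell$ affine. This map preserves $\mathcal C$.
- $F\mapsto F\circ D+\delta_C$, with $D$ bounded and linear, and $\delta_C$ the indicator of a nonempty closed convex set.

Indeed, in each case a subgradient of the new function is obtained from one subgradient and one value of $F$.

For a triple $\tau=(z,\xi,\alpha)$ define
$$\Psi_\tau(F)=\max\{\ell_\tau,\ F_\tau\},\qquad F_\tau=\big(\max\{F^*,\langle\cdot,z\rangle-\alpha\}\big)^*.$$
The function $F_\tau$ is the largest closed convex minorant of $F$ whose value at $z$ is at most $\alpha$.

**Lemma 4.2.** *The map $\Psi_\tau:\mathcal C\to\mathcal C$ is local. For every $F\in\mathcal C$:*

(a) *$\tau$ is a jet of $\Psi_\tau(F)$.*

(b) *If $\ell$ is affine, $\ell\le F$ and $\ell(z)\le\alpha$, then $\ell\le\Psi_\tau(F)$.*

(c) *If $\tau'$ is a jet of $F$ with $\beta(\tau,\tau')\ge0$ and $\beta(\tau',\tau)\ge0$, then $\tau'$ is a jet of $\Psi_\tau(F)$.*

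*Proof.* The map is a composition of local maps. Part (a) follows from $\Psi_\tau(F)\ge\ell_\tau$ and $F_\tau(z)\le\alpha$. Part (b) follows from the maximality of $F_\tau$.

For (c), write $\tau'=(z',\xi',\alpha')$. Part (b) gives $\ell_{\tau'}\le\Psi_\tau(F)$. Equality holds at $z'$, because $F_\tau(z')\le F(z')=\alpha'$ and $\ell_\tau(z')\le\alpha'$. □

### 4.2. A path compatible with all answers

Fix $t>0$ and integers $1\le n_1\le\dots\le n_J=n$. Regard $\mathbb R^{n_s}$ as the span of the first $n_s$ coordinate vectors of $\mathbb R^n$, and put
$$t_s=2^{10(J-s)}\,t,\qquad m_s=\max\{1,\lfloor n_s/6\rfloor\}\ \ge\ n_s/12 .$$

We consider a game whose state $c=(p,q,a)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ starts at zero. The pair $(p,q)$ is a candidate primal-dual solution. It moves along segments, and $a$ follows the rule $da=\langle q,dp\rangle$. For a sign $\omega=\pm1$ define
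$$Q_c^\omega(z)=\omega\big(a+\langle q,z-p\rangle\big)+\tfrac12\|z-p\|^2,\qquad \tau_c^\omega=(p,\omega q,\omega a).$$
Then $Q_c^\omega\in\mathcal C$, and $\tau_c^\omega$ is its jet at $p$.

The game has $J$ stages, and stage $s$ consists of $m_s$ rounds. Each round has three parts.

**(R1)** The opponent announces $\omega$. We choose unit vectors $e,e'\in\mathbb R^{n_s}$ and move $(p,q)$ by $t_s(e,-\omega e)$.

**(R2)** The opponent selects any jet of the current function $Q_c^\omega$, say the one at $p+d$.

**(R3)** We replace $e'$ by $-e'$ if necessary, so that $\langle d,e'\rangle\le0$. Then we move $(p,q)$ by $t_s(e',\omega e')$.

The move in (R3) leaves the function $Q_c^\omega$ unchanged. Let $c_k=(p_k,q_k,a_k)$ be the state after round $k$, and let $\omega_k$ and $\tau_k$ be the opponent's choices in that round. If the round belongs to stage $s$, then
$$\tau_k\text{ is the jet of }Q_{c_k}^{\omega_k}\text{ at }p_k+d_k,\qquad d_k=d-t_se',\qquad\|d_k\|\ge t_s.\tag{10}$$

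**Proposition 4.3.** *We can choose the vectors $e,e'$ so that, whatever the opponent does:*

(a) *The displacements $\Delta_sp$ and $\Delta_sq$ during stage $s$ lie in $\mathbb R^{n_s}$ and have norm at most $2t_s\sqrt{n_s}$.*

(b) *For the final state $c$ and every round $k$,*
$$\beta(\tau_k,\tau_c^{\omega_k})\ge t^2/4,\qquad\beta(\tau_c^{\omega_k},\tau_k)\ge t^2/4 .$$

*Proof.* Call stage $s$ *short* if $m_s=1$, and *long* otherwise. In a short stage we choose the first coordinate vector for both $e$ and $e'$. In a long stage, $e$ and $e'$ will be orthogonal to each other and to the vectors $e,e',d_k$ of all earlier rounds of that stage. Part (a) follows.

*Interaction between stages.* To a completed stage $i$ we attach a list of $3m_i$ *test vectors*. For each round $k$ of the stage, the list contains $t_id_k/\|d_k\|$ and the displacements of $p$ and of $q$ from the beginning of round $k$ to the end of the stage. We shall ensure that
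$$|\langle z,\Delta_sp\rangle|,\ |\langle z,\Delta_sq\rangle|\ \le\ 32^{-(s-i)}\,t_i^2\tag{11}$$
for all $i<s$ and every test vector $z$ of stage $i$.

Fix $s$ and write $m=m_s$. For $i<s$ put $j=s-i$. Group the rounds of stage $i$ into blocks of $4^j$ consecutive rounds, counting from the end. Call the displacements of $p$ and $q$ over complete blocks *block vectors*. Since $m_i\le m$, there are at most $2m\sum_{j\ge1}4^{-j}\le m$ block vectors in total.

Each test vector $z$ of stage $i$ is a sum of block vectors and a remainder $z'$. The remainder is either a vector $t_id_k/\|d_k\|$ or a displacement over fewer than $4^j$ rounds. In both cases $\|z'\|\le2^{j+1}t_i$. Put
$$\zeta=32^j\,t_s\,t_i^{-2}\,z' .$$
Summing over the test vectors of all earlier stages, we have
$$\|\zeta\|\le2\cdot16^{-j}\le\frac18,\qquad\sum\|\zeta\|^2\le12m\sum_{j\ge1}256^{-j}\le\frac m{20}.\tag{12}$$
For (11) it suffices that $\Delta_sp$ and $\Delta_sq$ be orthogonal to all block vectors, and that
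$$|\langle\zeta,\Delta_sp\rangle|,\ |\langle\zeta,\Delta_sq\rangle|\le t_s\qquad\text{for all }\zeta.\tag{13}$$

If stage $s$ is short, so are all earlier stages, and there are no block vectors. The displacements have norm at most $2t_s$, so (13) follows from (12).

Suppose that stage $s$ is long. By (12), the operator $\Gamma=\sum\zeta\otimes\zeta$ has at most $m$ eigenvalues greater than $1/20$. At the beginning of a round, let $p'$ and $q'$ be the displacements made so far in this stage. Call $\zeta$ *critical* if $|\langle\zeta,p'\rangle|\ge t_s/2$ or $|\langle\zeta,q'\rangle|\ge t_s/2$. We choose orthonormal $e,e'\in\mathbb R^{n_s}$ orthogonal to:

- the block vectors;
- the eigenvectors of $\Gamma$ with eigenvalue greater than $1/20$;
- the critical vectors;
- the vectors $e,e',d_k$ of the earlier rounds of this stage.

Freezing the critical constraints is a device from discrepancy theory; compare [9].

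We check by induction that this choice is possible. The earlier choices give
$$\sum\langle\zeta,p'\rangle^2=\langle p',\Gamma p'\rangle\le\frac{\|p'\|^2}{20}\le\frac{m\,t_s^2}{10},$$
and the same bound holds for $q'$. So at most $8m/10$ vectors are critical. There are therefore at most $3m+3(m-1)\le n_s-3$ orthogonality conditions, which leaves room for $e$ and $e'$.

During a round, the two inner products of a critical vector do not change. Those of any other vector start below $t_s/2$ in absolute value and change by at most $t_s/4$. This proves (13), and hence (11).

*The final state.* Let round $k$ belong to stage $i$, let $\omega=\omega_k$, and let $c=(p,q,a)$ be the final state. Integrating along the path $(\hat p,\hat q)$ from $c_k$ to $c$, put
$$\varphi=\int\langle\hat q-q_k,d\hat p\rangle=a-a_k-\langle q_k,p-p_k\rangle,$$
$$\psi=\int\langle\hat p-p_k,d\hat q\rangle=\langle p-p_k,q-q_k\rangle-\varphi .$$
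Substitution of (10) gives
$$\begin{aligned}\beta(\tau_k,\tau_c^\omega)&=\tfrac12\|d_k\|^2-\omega\langle d_k,q-q_k\rangle+\omega\psi,\\ \beta(\tau_c^\omega,\tau_k)&=\tfrac12\|d_k\|^2-\langle d_k,p-p_k\rangle+\omega\varphi.\end{aligned}\tag{14}$$
The later moves of stage $i$ are orthogonal to $d_k$. Summing (11) over $s>i$ therefore gives
$$|\langle d_k,p-p_k\rangle|,\ |\langle d_k,q-q_k\rangle|\le t_i\|d_k\|/31.\tag{15}$$

Let $(\delta p_h,\delta q_h)$ be the successive moves after round $k$. Then
$$\varphi=\tfrac12\sum_h\langle\delta q_h,\delta p_h\rangle+\sum_{h'<h}\langle\delta q_{h'},\delta p_h\rangle .$$
The first sum vanishes, because the two moves of each round contribute opposite amounts.

In the second sum, pairs of moves within one long stage contribute zero. The single pair within a short stage $s>i$ contributes at most $t_s^2$ in absolute value. The pairs from stages $i'<s$ together contribute $\langle z,\Delta_sp\rangle$, where $z$ is zero or a test vector of stage $i'$. By (11),
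$$|\varphi|\le\sum_{s>i}t_s^2+\frac1{31}\sum_{i'\ge i}t_{i'}^2\le\frac{t_i^2}8 .$$
The same argument, with $p$ and $q$ interchanged, bounds $|\psi|$.

Since $\|d_k\|\ge t_i$, these estimates and (15) show that both quantities in (14) are at least $t_i^2/4\ge t^2/4$. □

### 4.3. Bounding the number of calls

**Theorem 4.4.** *For every bounded $A$ and every $\varepsilon>0$, we have $N_A(\varepsilon)\ge H_A(256\varepsilon)/200$.*

*Proof.* We may assume $\nu(256\varepsilon)\ge1$. Let $J$ be the number of integers $j\ge0$ with $\nu(2^{22j}\,256\varepsilon)\ge1$. We play the game with
$$t^2=8\varepsilon,\qquad\varepsilon_s=2^{22(J-s)}\,256\varepsilon,\qquad n_s=\nu(\varepsilon_s).$$
An index $i$ is counted in $\sum_sn_s$ at least $\log_+(\sigma_i/(256i\varepsilon))/(22\log2)$ times. So the number $N$ of rounds satisfies
$$N\ge\frac1{12}\sum_sn_s\ge\frac{H(256\varepsilon)}{200}.$$
It suffices to defeat every deterministic method that makes at most $N-1$ calls. After adding dummy calls, we may assume that it makes exactly $N-1$.

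*Embedding the game.* Put $n=n_J$. Choose a finite-dimensional subspace of $X$ containing nearly optimal subspaces in the definitions of $\sigma_1,\dots,\sigma_n$. The singular value decomposition of the restriction of $A$ to it gives orthonormal systems $(b_i)_{i\le n}$ in $X$ and $(b_i')_{i\le n}$ in $Y$ such that
$$Ab_i=\tilde\sigma_ib_i',\qquad\tilde\sigma_i\ge\sigma_i/2 .$$
Define
$$D_Xx=\big(\sqrt{\tilde\sigma_i}\langle b_i,x\rangle\big)_{i\le n},\qquad D_Yy=\big(\sqrt{\tilde\sigma_i}\langle b_i',y\rangle\big)_{i\le n},\qquad C=B_X\cap\operatorname{span}\{b_1,\dots,b_n\}.$$
Then $\langle Ax,y\rangle=\langle D_Xx,D_Yy\rangle$ for $x\in C$ and $y\in Y$. We start with the local maps
$$\Theta^-(F)=F\circ D_X+\delta_C,\qquad\Theta^+(G)=(G^*\circ D_Y+\delta_{B_Y})^* .$$
For all $F,G\in\mathcal C$, the pair $(\Theta^-(F),\Theta^+(G))$ belongs to $\mathcal P$.

*Answering the calls.* For call $k$, put $\omega=-1$ if it concerns $f$, and $\omega=+1$ if it concerns $g$. Then proceed as follows.

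1. Perform (R1), and answer the call using the function $\Theta^\omega(Q_c^\omega)$.
2. Apply Definition 4.1 to the jet of this answer. This gives a jet $\tau_k$ of $Q_c^\omega$, which we take as the opponent's choice in (R2).
3. Perform (R3), and replace $\Theta^\omega$ by $\Theta^\omega\circ\Psi_{\tau_k}$.

The new map is local. By Lemma 4.2(a), *every* function in its range gives the recorded answer to call $k$. Later replacements only shrink this range.

Let $\hat x$ be the output of the method. If $\hat x\notin C$, its objective value is $+\infty$ for all pairs in the ranges of the current maps, and we are done. Otherwise we play a last round with $\omega=-1$, using any jet of $\Theta^-(Q_c^-)$ at $\hat x$ as the answer. After this round,
$$\Theta^-(F)(\hat x)\text{ does not depend on }F\in\mathcal C.\tag{16}$$

*The instance.* With the final maps and the final state $c=(p,q,a)$, set
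$$f=\Theta^-(Q_c^-),\qquad g=\Theta^+(Q_c^+).$$
This pair belongs to $\mathcal P$ and reproduces all the answers, so the method returns $\hat x$ on it. We can write
$$f=F\circ D_X+\delta_C,\qquad g^*=G^*\circ D_Y+\delta_{B_Y},$$
where $F$ and $G$ are obtained from $Q_c^-$ and $Q_c^+$ by applying the maps $\Psi_{\tau_k}$ of the corresponding sign. By Proposition 4.3(b) and Lemma 4.2(c), $(p,-q,-a)$ is a jet of $F$ and $(p,q,a)$ is a jet of $G$.

Let $x^*\in\operatorname{span}\{b_i\}$ and $y^*\in\operatorname{span}\{b_i'\}$ be determined by $D_Xx^*=p$ and $D_Yy^*=q$. For $i\le n_s$ we have $\tilde\sigma_i\ge n_s\varepsilon_s/2$. Proposition 4.3(a) therefore gives
$$\|x^*\|,\ \|y^*\|\le\sum_{s=1}^J\frac{2t_s\sqrt{n_s}}{\sqrt{n_s\varepsilon_s/2}}=\frac12\sum_{s=1}^J2^{-(J-s)}\le1 .$$
Hence $f(x^*)=-a$, while
$$g(Ax^*)=\sup_{y\in B_Y}\big[\langle p,D_Yy\rangle-G^*(D_Yy)\big]\le G(p)=a .$$
The optimal value of (2) is thus at most $0$.

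Now consider the affine function $\ell=2\varepsilon-a-\langle q,\cdot-p\rangle$, which minorizes $Q_c^-+2\varepsilon$. We have $\beta(\tau_k,\tau_c^-)\ge t^2/4=2\varepsilon$ whenever $\omega_k=-1$. By Lemma 4.2(b), $\ell$ remains a minorant after all the corresponding maps $\Psi_{\tau_k}$ are applied. With (16) we obtain
$$f(\hat x)=\Theta^-(Q_c^-+2\varepsilon)(\hat x)\ge2\varepsilon-a-\langle q,D_X\hat x-p\rangle .$$
On the other hand,
$$g(A\hat x)\ge\langle A\hat x,y^*\rangle-G^*(q)=a+\langle q,D_X\hat x-p\rangle .$$
Adding these inequalities gives $f(\hat x)+g(A\hat x)\ge2\varepsilon$. So $\hat x$ is not an $\varepsilon$-minimizer. □

This completes the proof of Theorem 1.1.

## 5. Rates of convergence

### 5.1. Bounding the objective error

**Corollary 5.1.** *The deterministic complexity on $\mathcal P$ has the following properties.*

(a) *$N_A(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$ if and only if $A$ is compact.*

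(b) *If $\sigma_i\asymp i^{-\alpha}$ with $\alpha\ge0$, then $N_A(\varepsilon)\asymp\varepsilon^{-1/(1+\alpha)}$ as $\varepsilon\to0$.*

(c) *If $\sigma_i\asymp\exp(-\alpha i)$ with $\alpha>0$, then $N_A(\varepsilon)\asymp\log^2(1/\varepsilon)$ as $\varepsilon\to0$.*

(d) *For $1\le p<\infty$, $N_A(\varepsilon)=O\big(1+(\|A\|_{S_p}/\varepsilon)^{p/(p+1)}\big)$.*

(e) *If $A$ is the identity of $\mathbb R^n$, then $1+N_A(\varepsilon)\asymp1+n\log\big(1+1/(n\varepsilon)\big)$, uniformly in $n$ and $\varepsilon$.*

*Proof.* Put $h(x)=\sum_i\log_+(x/i)$. Then $h(x)\le x$, and $h(x)\sim x$ as $x\to\infty$ by Stirling's formula. With $\sigma_\infty=\lim\sigma_i$ we have, for every $j$,
$$h(\sigma_\infty/\varepsilon)\le H(\varepsilon)\le j\log_+(\sigma_1/\varepsilon)+h(\sigma_j/\varepsilon).$$
Thus $\varepsilon H(\varepsilon)\to\sigma_\infty$, which proves (a).

The function $H$ is nondecreasing in each $\sigma_i$. For $\sigma_i=\kappa i^{-\alpha}$ it equals $(1+\alpha)\,h\big((\kappa/\varepsilon)^{1/(1+\alpha)}\big)$. This proves (b). It also proves (d), because $\sigma_i\le\|A\|_{S_p}\,i^{-1/p}$.

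In (c), the sum defining $H$ has $O(\log(1/\varepsilon))$ nonzero terms, each of size $O(\log(1/\varepsilon))$. The terms with $i\le\log(1/\varepsilon)/(2\alpha)$ are at least a constant multiple of $\log(1/\varepsilon)$.

In (e), the upper estimate is Lemma 2.1(c). For $n\varepsilon\ge1$ the lower estimate follows from Lemma 2.1(a), since $\nu(\varepsilon)=\lfloor1/\varepsilon\rfloor$. For $n\varepsilon<1$ it follows from
$$H(\varepsilon)=\log\frac1{n!\,\varepsilon^n}\ge n\log\frac2{n\varepsilon}-\log2 .\qquad\square$$

### 5.2. The case of a smooth term

Regularized least squares and logistic regression have a smooth function $g$, for which accelerated methods give the rate $k^{-2}$. Let $\mathcal P_1$ be the class obtained from $\mathcal P$ by replacing the Lipschitz condition on $g$ with the conditions that $\nabla g$ is 1-Lipschitz and $\nabla g(0)=0$. The last condition is a normalization, since a linear term can be moved to $f$.

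**Proposition 5.2.** *If $\sigma_i\asymp i^{-\alpha}$ with $\alpha\ge0$, the deterministic complexity on $\mathcal P_1$ has order $\varepsilon^{-1/(2+2\alpha)}$ as $\varepsilon\to0$. Equivalently, the optimal rate is $k^{-2-2\alpha}$.*

*Proof.* Let $(x^*,y^*)$ be a saddle point, with value $l^*$. Then $\|y^*\|\le\|A\|$, and $l$ is 1-strongly concave in $y$.

Suppose that $\|y^0-y^*\|\le\rho$. Run (IES) on $B_X\times B(y^0,2\rho)$ with accuracy $\rho^2/8$. This takes $O(1+H(\rho/16))$ iterations. By (7),
$$\tfrac12\|\bar y-y^*\|^2\le l(\bar x,y^*)-l(x^*,\bar y)\le\rho^2/8,$$
so $\|\bar y-y^*\|\le\rho/2$.

Also, $l(\bar x,\cdot)-l^*$ is nonnegative at $y^*$ and at most $\rho^2/8$ on $B(y^*,\rho)$. By strong concavity, its maximizer over that ball lies within $\rho/2$ of $y^*$, so it is a global maximizer. Hence $\bar x$ is a $(\rho^2/8)$-minimizer.

Start from $y^0=0$ and $\rho=\|A\|$. Restart from $\bar y$ with $\rho$ halved, until a run with $\rho^2\le8\varepsilon$ has been completed. The costs form a geometric series of the stated order.

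For the lower bound, take $(f,g)\in\mathcal P$ and $\mu=\sqrt\varepsilon$. The Moreau envelope $g_\mu$ satisfies $g-\mu/2\le g_\mu\le g$. After one call to find $\nabla g_\mu(0)$ and a transfer of the linear term, $(\mu f,\mu g_\mu)$ becomes a pair in $\mathcal P_1$.

A call on $g_\mu$ with the map $W$ is simulated by a call on $g$ with the map $(W^{-1}+\mu I)^{-1}$. An $\varepsilon$-minimizer of the new problem is a $\frac32\sqrt\varepsilon$-minimizer of the original one. So at least $N_A(\frac32\sqrt\varepsilon)-1$ calls are needed. □

### 5.3. Linear convergence

**Proposition 5.3.** *Let $S$ and $T^{-1}$ be strongly monotone with constants $\mu,\mu'>0$, and let $w^*$ be the zero of $L$. Put $\|(x,y)\|_*^2=\mu\|x\|^2+\mu'\|y\|^2$. Given $\mu$, $\mu'$, $w^0$ and $\rho\ge\|w^0-w^*\|_*$, restarts of (IES) produce a point $w$ with $\|w-w^*\|_*\le2^{-j}\rho$ in at most*
$$120\,j\,\max\{1,H_A(\sqrt{\mu\mu'}/4)\}$$
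*iterations.*

*Proof.* Apply Remark 3.3 with center $w^0$, radii $\rho/\sqrt\mu$ and $\rho/\sqrt{\mu'}$, and accuracy $\rho^2/4$. Convexity and strong monotonicity give
$$\|\bar w-w^*\|_*^2\le\sum_k\theta_k\langle v^k,\tilde w^k-w^*\rangle\le\rho^2/4 .$$
Repeat this $j$ times, halving $\rho$ each time. □

By Lemma 2.1(c), this bound is never worse in order than the classical bound $O\big((1+\|A\|/\sqrt{\mu\mu'})\,j\big)$.

## 6. Application to multi-block optimization problems

The separable model of [12, Section 6] can be written as
$$\text{Minimize}\quad f(x)=\sum_{i=1}^bf_i(x_i)\quad\text{subject to}\quad Ax=\sum_{i=1}^bA_ix_i=0,\tag{17}$$
with closed proper convex $f_i$ and $m$ coupling constraints. This is (2) with $g^*=0$. The first part of (5) becomes
$$\tilde x_i=(I+\lambda\partial f_i)^{-1}(x_i-\lambda A_i^*y),\qquad\tilde y=y+\lambda\sum_iA_ix_i .$$
Each iteration is thus one parallel round of ordinary proximal steps. No rank condition is needed.

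**Proposition 6.1.** *Suppose that (17) has a saddle point with $\|x^*\|\le R_x$ and $\|y^*\|\le R_y$, for known $R_x,R_y>0$. Then (IES) finds $\bar x$ with*
$$|f(\bar x)-f(x^*)|\le\varepsilon,\qquad\|A\bar x\|\le\varepsilon/R_y$$
*in at most $120\max\{1,H_A(\varepsilon/(2R_xR_y))\}$ rounds. Moreover,*
$$H_A\Big(\frac\varepsilon{2R_xR_y}\Big)\le m\log\Big(1+\frac{6\|A\|R_xR_y}{m\varepsilon}\Big).$$

*Proof.* Use Remark 3.3 with radii $R_x$ and $2R_y$. Taking $x=x^*$ in (7) and maximizing over $y$ gives
$$f(\bar x)-f(x^*)+2R_y\|A\bar x\|\le\varepsilon .$$
The saddle point inequality gives $f(\bar x)-f(x^*)\ge-R_y\|A\bar x\|$. The two estimates follow. The last inequality is Lemma 2.1(c). □

## 7. Conclusions

For each linear operator $A$, the deterministic resolvent complexity of (2) on $\mathcal P$ equals $\sum_i\log_+(\sigma_i/(i\varepsilon))$ up to universal constants. The usual order $1/k$ is asymptotically optimal exactly for noncompact operators. One fully split algorithm attains the optimal order for all $A$, and generalized resolvents cannot improve that order.

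The result has three limits. The lower bound is proved for deterministic methods only. It is a worst case over both functions, so a problem with a particular known $g$, such as (17), may be easier. Finally, (IES) stores its cuts and solves auxiliary programs of growing size, and we make no claim of optimal arithmetic cost. Whether randomization helps, and whether low-rank updates can replace Step 1, remain open.
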